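# Distributed Kalman Estimation with Private Sensor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoupled local filters recover the centralized Kalman estimate by one summation, but only if every node keeps track of the measurement model of the whole network. We remove this requirement and determine what its removal costs. We consider a controllable Gauss–Markov plant sampled with period $h$. The sensor models are private, time-varying, jointly uniformly observable, and bounded together with their first $\sigma\ge0$ difference quotients. Let $\rho=2r+\sigma$, where $r$ is the relative degree from the process noise to the sensed variables.

We show that a fixed bank of $O(m)$ exponential averages at each node, summed once and then decoded, comes within mean-square error $O(m^{-2\rho}e^{-chm})$ of the centralized estimate. The bound is uniform in time and in the number of nodes, for stable and unstable plants.

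We then find the worst-case number of bits per node needed for one estimate with small excess error $\varepsilon$, after a long enough record. For stable plants with direct links to the fusing node, it is of order $\varepsilon^{-1/(2\rho)}$ if $\varepsilon\ge h^{2\rho}$, and $h^{-1}\log^2(2h^{2\rho}/\varepsilon)$ otherwise. With public sensor models it is of order $\log(1/\varepsilon)$. The lower bound covers all interactive point-to-point protocols, and quantizing the bank once attains it. For other plants the upper bound has an extra term independent of $\varepsilon$.

## 1 Introduction

In a sensor network, many nodes observe one dynamical system, and each may see too little to estimate its state. The benchmark is the centralized Kalman filter, which has access to all measurements. Distributed Kalman filtering aims to approach it with little communication. Marelli, Sui and Fu [1] point out that two kinds of data are involved. *Signals* are the measurements. *Structural data* are the measurement matrices and noise covariances, which change when sensors move, switch off or miss a detection.

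Available methods fall into two groups. Those of the first group fuse signals at every sample, usually by consensus [2–4]. Those of the second group write the centralized estimate as a sum of local filter outputs, each driven by the measurements of one node, and form this sum only when an estimate is wanted. This decomposition goes back to Speyer [5]; see also [6]. It was developed for tracking in [7] and for consensus networks in [1].

The local filters of the second group remain coupled through their gains, which depend on the structural data of all nodes. When sensors vary in time, these data must still be fused at every sample. One can instead guess the missing data [8], which loses optimality when the guess is wrong. One can also report estimates of a whole trajectory segment [9], in which case the message grows with the number of samples.

This leaves two questions. Can nodes that know nothing about each other's sensors remain silent, keep a small state, and still approach the centralized estimate when asked? And could a scheme that communicates throughout do better? We answer both, up to constant factors, for sampled controllable plants with bounded and uniformly observable structural data.

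1. We give time-invariant local filters that use no information from other nodes. An excess error $\varepsilon$ needs $O(\varepsilon^{-1/(2\rho)})$ states, however fast the sampling, however long the silence and however large the network. This order is optimal among linear decoupled schemes when $\varepsilon\ge h^{2\rho}$. The same filters have the optimal, logarithmic, order for smaller $\varepsilon$ and long records.
2. We bound from below the worst-case number of bits used by any point-to-point protocol to produce one estimate. For stable plants with direct links to the fusing node, one quantized message from each local filter meets this bound. Interaction then saves at most a constant factor.
3. We show that structural data are the expensive part. Under fast sampling, making them private raises the cost from a logarithm of $1/\varepsilon$ to a power of $1/\varepsilon$.

The upper bounds rest on the fact that the impulse response of a Kalman filter is smoother than its structural data by $2r$ orders. For the lower bounds we prescribe the impulse response and solve for the structural data. This embeds an exact inner product between the sensor models of some nodes and the measurement noise of the others.

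Earlier limits on fusion concern the number of real-valued messages needed for exact static fusion [10], and the rate of causal coding with known models [11]. Our counting argument follows the lower bounds for inner products and correlations [12–14]. Orthonormalized exponentials are a classical tool [15], also used as signal memories in [16]. Our bit allocation is that of metric entropy theory [17], and our treatment of unstable modes is related to the bias correction of [8].

Section 2 states the problem and Section 3 reviews existing approaches. Section 4 presents the method, Section 5 the main results and Section 6 their proofs. Section 7 gives examples and Section 8 concludes. Auxiliary lemmas are proved in the Appendix.

## 2 Problem description

**Notation 1.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm and $\mathbf I$ for the identity matrix. The difference quotient of a sequence with step $h$ is $\nabla\phi_t=(\phi_{t+h}-\phi_t)/h$. We put $n_+=\max\{n,0\}$.

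Consider the plant
$$dx_t=Ax_t\,dt+B\,dw_t,\qquad \mathbb R^N\ni x_0\sim\mathcal N(0,P),\quad P\succ0, \tag{1}$$
where $w$ is a standard Brownian motion. There are $I\ge2$ nodes. At times $t=h,2h,\dots$, node $i$ measures
$$y^i_t=D^i_tCx_t+v^i_t,\qquad v^i_t\sim\mathcal N(0,R^i_t),\quad R^i_t\succ0. \tag{2}$$
The initial state and all noises are independent. The matrix $C\in\mathbb R^{M\times N}$ selects the variables that can be sensed, such as position; $C=\mathbf I$ is allowed. The sequence $(D^i_t,R^i_t)$ is deterministic and known only to node $i$. At the sample times, (1)–(2) is a model of the form studied in [1].

The local structural data and signals are
$$\Psi^i_t=h^{-1}D^{i\top}_t(R^i_t)^{-1}D^i_t,\qquad \psi^i_t=h^{-1}D^{i\top}_t(R^i_t)^{-1}y^i_t=\Psi^i_tCx_t+\nu^i_t, \tag{3}$$
where $\nu^i_t\sim\mathcal N(0,\Psi^i_t/h)$. We drop the index $i$ to denote sums over all nodes. We take $1/h$ to be a positive integer. An estimate is required at a sample time $T\ge1$.

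**Assumption 2.** The pair $(A,B)$ is controllable. For known constants $\bar\psi,\underline\psi>0$ and a known integer $\sigma\ge0$,
$$\sum_{i=1}^I\|\nabla^j\Psi^i_t\|\le\bar\psi,\qquad 0\le j\le\sigma, \tag{4}$$
$$h\sum_{\tau<t\le\tau+1}e^{A^\top(t-\tau)}C^\top\Psi_tCe^{A(t-\tau)}\succeq\underline\psi\,\mathbf I,\qquad \tau=0,h,\dots,T-1. \tag{5}$$
Here (4) is required wherever it involves only samples in $(0,T]$. In addition, the constant sequence $\Psi_t=(\bar\psi/4)\mathbf I$ satisfies (5).

Structural data satisfying (4)–(5) are called *admissible*. Condition (5) is uniform observability of the network as a whole, with the observability window as the unit of time. The case $\sigma=0$ allows arbitrary switching, and larger $\sigma$ describes smoother variation. The last clause of the assumption ensures that the sensors have room to vary.

Let $r\ge1$ be the least integer with $CA^{r-1}B\ne0$, and put
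$$\rho=2r+\sigma .$$
All constants depend only on $A,B,C,P,\sigma,\bar\psi,\underline\psi$. In particular, they do not depend on $I$, $h$ or $T$. We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to such constants. The letter $c$ denotes a positive constant that may change between occurrences.

Let $\hat x_T$ be the centralized Kalman estimate. The *error* of another estimate $\check x_T$ is
$$\mathcal E=\sup\ \mathbb E\|\check x_T-\hat x_T\|^2,$$
where the supremum is over admissible structural data. By orthogonality, this is its worst-case excess mean-square error.

**Definition 3.** A *protocol* is a finite sequence of point-to-point transmissions, on a schedule fixed in advance, after which node 1 outputs $\check x_T$. Each transmission is a word of a binary prefix-free code, and the code may depend on earlier words on that link. The word may depend in any way on the sender's sensor model, measurements and received words, and on shared or private randomness. The *cost* is the worst-case expected total number of bits, divided by $I$.

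A *linear decoupled scheme of size* $m\ge1$ is one in which each node reports $m$ real linear functions of its measurements. Their coefficients may depend on that node's own sensor model. The estimate is any function of the reports and of all sensor models.

## 3 Overview of existing approaches

### 3.1 Fusion at every sample

Let $Q=\int_0^he^{As}BB^\top e^{A^\top s}ds$. Starting from $\hat x_0=0$ and $\Sigma_0=P$, the centralized filter is
$$\begin{aligned}
\Sigma^-_t&=e^{Ah}\Sigma_{t-h}e^{A^\top h}+Q,\\
\Sigma_t^{-1}&=(\Sigma^-_t)^{-1}+hC^\top\Psi_tC,\\
\hat x_t&=\Sigma_t\left[(\Sigma^-_t)^{-1}e^{Ah}\hat x_{t-h}+hC^\top\psi_t\right].
\end{aligned} \tag{6}$$
A typical consensus method approximates the sums $\Psi_t$ and $\psi_t$ at every sample and runs (6) at every node.

### 3.2 Decoupled local filters

The last line of (6) is linear in $\psi_t$. If node $i$ runs it with $\psi^i_t$ in place of $\psi_t$, the local outputs add up to $\hat x_t$. This is the method of [1], in which $\Psi_t$ is tracked by dynamic consensus. Its accuracy bound involves the second moments of the local signals, which grow without limit when the plant is not stable.

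### 3.3 Shared limitation

Both approaches need $\Sigma_t$, and hence $\Psi_t$, at every sample. A node that is cut off from the network does not know how to weight its own measurements. It can store them until the link returns, but its memory and message then grow with the sampling rate.

## 4 Proposed method

The centralized estimate is a weighted sum of past signals. The weights depend on the structural data, but we will show that they are always smooth and exponentially decaying. Each node can therefore correlate its data with a fixed basis, and the choice of weights can wait until fusion.

Let $\alpha\in(0,1]$ be the decay rate in Lemma 12, which depends only on public constants. Fix an order $m\ge1$ and, for $1\le k\le m$, set
$$\omega=\frac\alpha3,\quad \beta=\frac{\omega}{4\rho+4},\quad \beta_k=\frac{\omega-\beta}2+k\beta,\quad \delta_k=k^{-\rho}e^{-\beta hk/4},\quad d_k=\frac{\delta_m^2}{\delta_k^2}. \tag{7}$$

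We index past samples by their *age* $s\in\mathbb G=\{0,h,\dots,T-h\}$, writing $\phi(s)=\phi_{T-s}$. A function on $\mathbb G$ is called a *record*. Let $\varphi_1,\dots,\varphi_m$ be obtained from $e^{-\beta_1s},\dots,e^{-\beta_ms}$ by Gram–Schmidt orthonormalization, for the inner product $h\sum_se^{\omega s}\phi(s)\phi'(s)$. If $k>T/h$, put $\varphi_k=0$. For any record $\phi$, define
$$[\phi]_k=h\sum_{s\in\mathbb G}\varphi_k(s)\phi(s).$$
This is a known linear combination of the exponential averages $h\sum_se^{-\beta_js}\phi(s)$, $j\le k$.

Modes that do not decay need separate care. Let the columns of $U$ be a basis of the invariant subspace of $A$ belonging to the eigenvalues with nonnegative real part, so that $AU=UA_+$. Write $x_t=Uz_t+x^-_t$, with $x^-_t$ in the stable subspace, and put $H(s)=CUe^{-A_+s}$. If $A$ is Hurwitz, every term involving $U$ is absent.

---

**Algorithm 1.**

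**Initialization.** All filter states are zero.

**1. Local filtering.** At each sample $t$, node $i$ updates, for $k=1,\dots,m$,
$$\begin{aligned}
\xi^i_k&\leftarrow e^{-\beta_kh}\xi^i_k+h\psi^i_t,\\
\Xi^i_k&\leftarrow e^{-\beta_kh}\Xi^i_k+h\Psi^i_t,\\
\Lambda^i_k&\leftarrow e^{-\beta_kh}\Lambda^i_ke^{-A_+h}+h\Psi^i_tCU,\\
\theta^i&\leftarrow e^{-h}e^{-A_+^\top h}\theta^i+h(CU)^\top\psi^i_t,\\
\Theta^i&\leftarrow e^{-h}e^{-A_+^\top h}\Theta^ie^{-A_+h}+h(CU)^\top\Psi^i_tCU .
\end{aligned} \tag{8}$$

**2. Fusion.** When an estimate is required, sum the states (8) over the nodes. Put $\bar z=\Theta^{-1}\theta$. From $\xi_k-\Lambda_k\bar z$ and $\Xi_k$, form
$$\zeta_k=[\psi-\Psi H\bar z]_k,\qquad Z_k=[\Psi]_k .$$

**3. Reconstruction.** Among positive semidefinite records $\hat\Psi$ that satisfy (4), read for a single node, and (5), choose the least-norm minimizer of
$$\sum_{k=1}^m d_k^{-2}\big\|[\hat\Psi]_k-Z_k\big\|_{\mathrm F}^2 . \tag{9}$$
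Then set
$$\hat\psi(s)=\hat\Psi(s)H(s)\bar z+e^{\omega s}\sum_{k=1}^m\varphi_k(s)\zeta_k . \tag{10}$$

**4. Output.** Let $\check x_T$ be the result of running (6) on $(\hat\Psi,\hat\psi)$.

---

**Remark 4.** The local filters (8) are stable, linear and time-invariant, and have $O(m)$ states. They do not depend on $T$, on $I$ or on the other sensors. Nothing is fed back into them, so fusion errors cannot propagate. Any subset of nodes with admissible structural data can fuse its states and approximate its own centralized estimate.

**Remark 5.** Step 3 is a convex program, solved only at the fusing node. Its size grows with $T/h$. We count communication and local filter order, and we assume exact arithmetic within each node.

## 5 Accuracy and communication analysis

Assumption 2 is in force throughout. The first result needs no stability of the plant.

**Theorem 6.** For every $m\ge1$ and $T\ge1$, Algorithm 1 has error
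$$\mathcal E\lesssim\delta_m^2=m^{-2\rho}e^{-\beta hm/2}.$$

The second result shows that this accuracy survives quantization. Put $V_T=2+\mathbb E\|x_T\|^2$, which is bounded when $A$ is Hurwitz.

**Theorem 7.** Suppose that every node has a two-way link to node 1. For every $m\ge1$, a quantized form of Algorithm 1 has error $\mathcal E\lesssim\delta_m^2$ and cost
$$\lesssim m+hm^2+\log V_T .$$
If $A$ is Hurwitz, each node other than node 1 sends one message and receives none.

The third result is the converse. It holds for every network topology.

**Theorem 8.**

(a) Let $b\ge1$ and $T\ge\max\{1,\sqrt{hb}\}$. Every protocol of cost at most $b$ has error
$$\mathcal E\gtrsim b^{-2\rho}e^{-c\sqrt{hb}}.$$

(b) Let $T\ge\max\{1,8Nhm\}$. Every linear decoupled scheme of size $m$ has error
$$\mathcal E\gtrsim m^{-2\rho}e^{-chm}.$$

To combine these bounds, define
$$m_\varepsilon=\begin{cases}\varepsilon^{-1/(2\rho)},&\varepsilon\ge h^{2\rho},\\ h^{-1}\left[1+\log(h^{2\rho}/\varepsilon)\right],&\varepsilon<h^{2\rho},\end{cases}\qquad b_\varepsilon=m_\varepsilon+hm_\varepsilon^2 . \tag{11}$$

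**Corollary 9.** There is a constant $\varepsilon_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$ and $T\ge\max\{1,hm_\varepsilon\}$.

(a) With the links of Theorem 7, the optimal cost $b^\star$ of achieving $\mathcal E\le\varepsilon$ satisfies
$$b_\varepsilon\lesssim b^\star\lesssim b_\varepsilon+\log V_T .$$
In particular, $b^\star\asymp b_\varepsilon$ when $A$ is Hurwitz.

(b) The least size of a linear decoupled scheme with $\mathcal E\le\varepsilon$ is $\asymp m_\varepsilon$.

For comparison, we record the cost when structural data are free.

**Proposition 10.** Suppose that all sensor models are known to all nodes, and that the links of Theorem 7 are present. For $\varepsilon$ below a positive constant, the optimal cost $b^\circ$ of achieving $\mathcal E\le\varepsilon$ satisfies
$$\log(1/\varepsilon)\lesssim b^\circ\lesssim\log(1/\varepsilon)+\log V_T .$$

**Remark 11.** Costs are per node, so the total traffic for a stable plant is $\asymp Ib_\varepsilon$. The gap between private and public models persists at any fixed sampling period. As $\varepsilon\to0$, for a stable plant and long enough records, the two costs are of order $\log^2(1/\varepsilon)$ and $\log(1/\varepsilon)$.

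## 6 Proofs of the main results

Sections 6.1–6.3 prepare the tools. The upper bounds are proved in Section 6.4 and the lower bounds in Section 6.5.

### 6.1 Weighted norms of records

For records $\phi,\phi'$, put
$$\langle\phi,\phi'\rangle=h\sum_s\operatorname{tr}\phi(s)^\top\phi'(s),\qquad \|\phi\|_{n,\lambda}^2=\sum_{j=0}^n h\sum_se^{\lambda s}\|\nabla^j\phi(s)\|_{\mathrm F}^2 .$$
Each difference is summed where it is defined. We abbreviate $\|\phi\|_\lambda=\|\phi\|_{0,\lambda}$.

For $j<\rho$, $1\le n\le\rho$ and $|\lambda|,|\lambda'|\le1$,
$$\max_se^{\lambda s/2}\|\nabla^j\phi(s)\|\lesssim\|\phi\|_{j+1,\lambda},\qquad \|\phi\phi'^\top\|_{n,\lambda+\lambda'}\lesssim\|\phi\|_{n,\lambda}\|\phi'\|_{n,\lambda'} . \tag{12}$$
The first is the discrete Sobolev inequality, which is uniform because $T\ge1$. The second follows from it by the Leibniz rule for differences. That rule and (4) also give $\|\Psi\phi\|_{n,\lambda}\lesssim\|\phi\|_{n,\lambda}$ for $0\le n\le\sigma$.

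### 6.2 The impulse response of the centralized filter

A *trajectory* is a pair $(q_0,u)\in\mathbb R^N\times L^2(0,T)$, together with the solution $q$ of $\dot q=Aq+Bu$. Trajectories form a Hilbert space under
$$J_\Psi(q,q')=q_0^\top P^{-1}q'_0+\int_0^Tu^\top u'\,dt+\langle Cq,\Psi Cq'\rangle .$$
A linear function $L$ of $q_0,q_h,\dots,q_T$ has a unique *representer* $q^L$, defined by
$$J_\Psi(q^L,q')=L(q')\quad\text{for all trajectories }q'. \tag{13}$$

By the least-squares form of the Kalman filter [18], the output of (6) is the endpoint of the minimizer of $\frac12J_\Psi(q,q)-\langle\psi,Cq\rangle$. This holds for arbitrary $\psi$ when all $\Psi_t\succ0$, and by continuity when $\Psi_t\succeq0$. Taking $L(q)=a^\top q_T$ gives
$$a^\top\hat x_T=\langle g,\psi\rangle,\qquad g=Cq^L . \tag{14}$$
We call $g$ the *impulse response* in direction $a$. The next two lemmas hold for all admissible $\Psi$.

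**Lemma 12.** There is a constant $\alpha\in(0,1]$ such that the representer $q$ of $a^\top q_\tau$ satisfies $\|q_t\|\lesssim e^{-\alpha|t-\tau|}\|a\|$ for all $t,\tau\in\{0,h,\dots,T\}$.

**Lemma 13.** Let $L(q)=a_0^\top q_0+a^\top q_T+\langle f,Cq\rangle$. For $0\le n\le\rho$ and $|\lambda|\le\alpha$,
$$\|Cq^L\|_{n,\lambda}\lesssim e^{\lambda T/2}\|a_0\|+\|a\|+\|f\|_{(n-2r)_+,\lambda}.$$

### 6.3 Approximation by the filter bank

Let $\phi^{(k)}=h\sum_se^{\omega s}\varphi_k(s)\phi(s)$. Then $\mathcal P_m\phi=\sum_{k\le m}\phi^{(k)}\varphi_k$ is an orthogonal projection for the norm $\|\cdot\|_\omega$.

**Lemma 14.** For $0\le n\le\rho$ and $m\ge1$,
$$\|\phi-\mathcal P_m\phi\|_\omega\lesssim m^{-n}e^{-\beta hm/4}\|\phi\|_{n,3\omega/2}.$$

Suppose that $\|\phi\|_{n,3\omega/2}\le1$. Applying the lemma at order $k-1$, or Bessel's inequality if $k=1$, gives
$$\sum_{j=k}^m\|\phi^{(j)}\|_{\mathrm F}^2\lesssim k^{2(\rho-n)}\delta_k^2 . \tag{15}$$
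Put $d_0=0$. Since $\delta_k^2=\delta_m^2/d_k$ and $d_k$ increases to $d_m=1$, summation by parts yields
$$\sum_{k=1}^md_k^2\|\phi^{(k)}\|_{\mathrm F}^2\lesssim m^{2(\rho-n)}\delta_m^2\sum_{k=1}^m\frac{d_k^2-d_{k-1}^2}{d_k}\le2m^{2(\rho-n)}\delta_m^2 . \tag{16}$$

### 6.4 Proofs of the upper bounds

Call a random vector $\bar z$ a *reference* if $\mathbb E\|\bar z-z_T\|^2\lesssim1$. Given a reference, put $\tilde\psi^i=\psi^i-\Psi^iH\bar z$.

**Lemma 15.** For every reference and every deterministic record $\phi$,
$$\mathbb E\langle\phi,\tilde\psi\rangle^2+\sum_i\mathbb E\langle\phi,\tilde\psi^i\rangle^2\lesssim\|\phi\|_\omega^2,\qquad \mathbb E\|e^{-A_+T}\bar z\|^2\lesssim(1+T)^{2N}. \tag{17}$$
Moreover, $\Theta\succeq c\mathbf I$, $\sum_i\|\Theta^i\|\lesssim1$, and
$$\mathbb E\|\theta-\Theta z_T\|^2+\sum_i\mathbb E\|\theta^i-\Theta^iz_T\|^2\lesssim1. \tag{18}$$

The next lemma treats exact and quantized fusion together.

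**Lemma 16.** Run Steps 3–4 with any reference $\bar z$, and with
$$\zeta_k=[\tilde\psi]_k+\epsilon_k,\qquad Z_k=[\Psi]_k+E_k .$$
Suppose that:

- $(E_k)$ is independent of the plant, the noises and $\bar z$, and $\mathbb E\|E_k\|_{\mathrm F}^2\lesssim m^{-2\sigma-1}d_k^2$;
- conditionally on all of these, the $\epsilon_k$ are uncorrelated, with mean zero and second moments $\lesssim d_k^2$.

Then $\mathcal E\lesssim\delta_m^2$.

*Proof.* Put $\tilde\Psi=\hat\Psi-\Psi$ and $\eta^2=m^{2\sigma}\sum_kd_k^{-2}\|E_k\|_{\mathrm F}^2$. Then $\mathbb E\eta^2\lesssim1$. The true $\Psi$ is feasible in (9), so the triangle inequality gives
$$m^{2\sigma}\sum_kd_k^{-2}\|[\tilde\Psi]_k\|_{\mathrm F}^2\le4\eta^2.$$

*Error in the structural data.* Let $\phi$ be a matrix record with $\|\phi\|_{2r,3\omega/2}\le1$. Orthogonality of $\mathcal P_m$ gives
$$|\langle\phi,\tilde\Psi\rangle|\le\sum_k\|\phi^{(k)}\|_{\mathrm F}\|[\tilde\Psi]_k\|_{\mathrm F}+\|\phi-\mathcal P_m\phi\|_\omega\,\|(1-\mathcal P_m)(e^{-\omega s}\tilde\Psi)\|_\omega .$$
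By (16) and Cauchy–Schwarz, the sum is $\lesssim\eta\delta_m$. By (4), $\|e^{-\omega s}\tilde\Psi\|_{\sigma,3\omega/2}\lesssim1$. Lemma 14 therefore bounds the last product by a constant times $(m^\sigma\delta_m)m^{-\sigma}$. Hence, for every matrix record $\phi$,
$$|\langle\phi,\tilde\Psi\rangle|\lesssim(1+\eta)\delta_m\|\phi\|_{2r,3\omega/2}. \tag{19}$$

*Error in the impulse response.* Fix a unit vector $a$. Let $q$ and $\hat q$ represent $a^\top q_T$ for $J_\Psi$ and $J_{\hat\Psi}$, and put $g=Cq$ and $\hat g=C\hat q$. Lemma 13 gives $\|\hat g\|_{\rho,\alpha}\lesssim1$. Subtracting the two versions of (13) gives
$$J_\Psi(q-\hat q,q')=\langle\tilde\Psi\hat g,Cq'\rangle .$$
Take for $q'$ the $J_\Psi$-representer of $a_0^\top q_0+\langle f,Cq\rangle$. By Lemma 13 and (12),
$$\|(Cq')\hat g^\top\|_{2r,2\omega}\lesssim e^{-\omega T/2}\|a_0\|+\|f\|_{-\omega}.$$
Apply (19) and take the supremum over $a_0$ and $f$. This gives
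$$\|g-\hat g\|_\omega+e^{\omega T/2}\|q_0-\hat q_0\|\lesssim(1+\eta)\delta_m . \tag{20}$$

*Error in the estimate.* Let $\bar q_t=Ue^{A_+(t-T)}\bar z$. This is a trajectory with zero input, and $C\bar q=H\bar z$. By (13),
$$\langle g,\Psi H\bar z\rangle=a^\top\bar q_T-q_0^\top P^{-1}\bar q_0,$$
and the same identity holds with hats on $g$, $\Psi$ and $q_0$. Using (10) and (14), we obtain
$$a^\top(\check x_T-\hat x_T)=(q_0-\hat q_0)^\top P^{-1}\bar q_0+\langle\mathcal P_m\hat g-g,\tilde\psi\rangle+\sum_k\hat g^{(k)\top}\epsilon_k .$$
Condition on $(E_k)$, which fixes $\hat q$. By (17), (20) and Lemma 14, the first two terms have second moments $\lesssim(1+\eta)^2\delta_m^2$. By (16) with $n=\rho$, the third has second moment $\lesssim\delta_m^2$. Average over $(E_k)$ and sum over an orthonormal basis of directions $a$. ∎

*Proof of Theorem 6.* By Lemma 15, $\Theta^{-1}\theta$ is a reference. Apply Lemma 16 with $\epsilon_k=0$ and $E_k=0$. ∎

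*Proof of Theorem 7.* We use independent randomized rounding. A number is rounded to one of the two nearest multiples of a step $\kappa$, so that the error has mean zero and modulus at most $\kappa$. The resulting integer $j$ is sent with $O(\log(2+j^2))$ bits, using a universal prefix-free code [20].

*The reference.* If $A$ is not Hurwitz, node $i$ first sends $\theta^i$ with step $I^{-1/2}$ and $\Theta^i$ with step $(IV_T)^{-1/2}$. Node 1 forms the sums and projects the matrix sum, in Frobenius norm, onto the convex set $\{\Theta\succeq c\mathbf I\}$ of Lemma 15. Call the results $\theta'$ and $\Theta'$. Then
$$\mathbb E\|\theta'-\theta\|^2\lesssim1,\qquad \mathbb E\|\Theta'-\Theta\|^2\lesssim1/V_T,$$
and $\Theta'$ is independent of $z_T$. We have
$$\Theta'^{-1}\theta'-z_T=\Theta'^{-1}\left[\theta'-\Theta z_T+(\Theta-\Theta')z_T\right].$$
So, by (18), the integer point $\bar z$ nearest to $\Theta'^{-1}\theta'$ is a reference. Node 1 sends it to all nodes. Since $\sum_i\mathbb E\|\theta^i\|^2\lesssim V_T$, Jensen's inequality shows that this stage costs $\lesssim\log V_T$.

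*The main message.* Node $i$ sends $[\tilde\psi^i]_k$ with step $d_kI^{-1/2}$, and $[\Psi^i]_k$ with step $d_k(Im^{2\sigma+1})^{-1/2}$. The summed rounding errors satisfy the hypotheses of Lemma 16, so $\mathcal E\lesssim\delta_m^2$.

To count bits, note that
$$\sum_{k=1}^m\log\frac1{d_k}=\sum_{k=1}^m\left[2\rho\log\frac mk+\frac{\beta h}2(m-k)\right]\lesssim m+hm^2 .$$
By (17), $\sum_i\mathbb E\|[\tilde\psi^i]_k\|^2\lesssim1$. By Jensen's inequality, the signals cost $\lesssim\sum_k\log(2+cd_k^{-2})\lesssim m+hm^2$.

For the structural data, $[\Psi^i]_k=(e^{-\omega s}\Psi^i)^{(k)}$, and (4) gives $\sum_i\|e^{-\omega s}\Psi^i\|^2_{\sigma,3\omega/2}\lesssim1$. Applying (15) with $n=\sigma$ and summing by parts gives
$$\sum_{i}\sum_{k\le m}k^{2\sigma+1}\|[\Psi^i]_k\|_{\mathrm F}^2\lesssim m .$$
Their cost is at most a constant times
$$\frac1I\sum_{i,k}\log\left(2+Ik^{2\sigma+1}\|[\Psi^i]_k\|_{\mathrm F}^2\right)+\sum_k\log\frac{(m/k)^{2\sigma+1}}{d_k^2}.$$
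The first sum is $\lesssim m$ by Jensen's inequality, and the second is $\lesssim m+hm^2$. ∎

### 6.5 Proofs of the lower bounds

The impulse response depends nonlinearly on the structural data. Nevertheless, the set of possible impulse responses contains large affine cubes. Put $\Psi^\circ=(\bar\psi/2)\mathbf I$.

**Lemma 17.** There are a fixed vector $a\neq0$ and a constant $c_0>0$ with the following properties. The impulse response $g^\circ$ of $\Psi^\circ$ in direction $a$ satisfies $\|g^\circ\|_0\gtrsim1$. In each of the two cases below, there are a linear map $G$ and symmetric records $\Delta_\vartheta$, $\vartheta\in[-1,1]^n$, such that:

- $\|\nabla^j\Delta_\vartheta\|\le\bar\psi/8$ for $0\le j\le\sigma$;
- the impulse response of $\Psi^\circ+\Delta_\vartheta$ in direction $a$ is exactly $g_\vartheta=g^\circ-G\vartheta$;
- $\|G\vartheta\|_0^2\ge\varsigma\|\vartheta\|^2/n$.

The cases are:

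(i) any integer $1\le n\le c_0/h$, with $\varsigma\gtrsim n^{-2\rho}$;

(ii) for any $W\in[1,T]$, some $n\ge W/(4Nh)$, with $\varsigma\gtrsim h^{2\rho}e^{-cW}$.

*Proof of Theorem 8.* Split the nodes into a set $\mathcal I_0$ of size $I_0=\lfloor I/2\rfloor$ that contains node 1, and a set $\mathcal I_1$ of size $I_1=\lceil I/2\rceil$. Draw $\vartheta$ uniformly from $[-1,1]^n$. Take $D^i_t=\mathbf I$, and choose $R^i_t$ so that
$$\Psi^i=\frac1{I_0}\left(\frac{\bar\psi}4\mathbf I+\Delta_\vartheta\right)\ \ (i\in\mathcal I_0),\qquad \Psi^i=\frac{\bar\psi}{4I_1}\mathbf I\ \ (i\in\mathcal I_1).$$
These data are admissible and sum to $\Psi^\circ+\Delta_\vartheta$. It suffices to bound the error averaged over $\vartheta$, which we may assume to be finite.

*Reduction to single nodes.* Let $\Omega$ consist of the plant trajectory and the shared randomness. Fix $i\in\mathcal I_1$. Let $\Pi_i$ be the list of words that node $i$ sends or receives, and put $\mathcal F_i=(\Omega,\Pi_i)$.

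Given $\Omega$, the private input of node $i$, meaning its noise and private randomness, is independent of all other inputs, including $\vartheta$. Each event $\{\Pi_i=\pi\}$ is the intersection of a condition on the input of node $i$ with a condition on the other inputs. So this independence persists given $\mathcal F_i$. Also, every word in the network is determined by $\mathcal F_i$ and the other inputs.

It follows that
$$e_i=\left\langle g_\vartheta,\ \nu^i-\mathbb E[\nu^i\mid\mathcal F_i]\right\rangle$$
has mean zero given $\Omega$, all words, and all inputs other than that of node $i$. By (14),
$$a^\top(\hat x_T-\check x_T)=\sum_{i\in\mathcal I_1}e_i+e_0,$$
where $e_0$ is a function of $\Omega$, the words and the inputs of $\mathcal I_0$. All these terms are therefore orthogonal, and $\mathcal E\gtrsim\sum_{i\in\mathcal I_1}\mathbb Ee_i^2$.

Let $Y^i=G^*\nu^i\in\mathbb R^n$, with the adjoint taken for $\langle\cdot,\cdot\rangle$. This vector is Gaussian, and
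$$\operatorname{Cov}Y^i=\frac{\bar\psi}{4I_1}G^*G\succeq\frac{\bar\psi\,\varsigma}{4I_1n}\mathbf I .$$
Split $g_\vartheta$ into its conditional mean and its fluctuation given $\mathcal F_i$. Conditional independence gives
$$\mathbb E[e_i^2\mid\mathcal F_i]\ge\operatorname{tr}\left[\operatorname{Cov}(\vartheta\mid\mathcal F_i)\operatorname{Cov}(Y^i\mid\mathcal F_i)\right]. \tag{21}$$

*Part (a).* For positive semidefinite $n\times n$ matrices, $\operatorname{tr}(SS')\ge n(\det S\det S')^{1/n}$. A random vector with covariance $S$ and differential entropy $\mathsf h$, in bits, satisfies $(\det S)^{1/n}\ge2^{2\mathsf h/n}/(2\pi e)$ [21].

Let $b_i$ be the expected length of $\Pi_i$. The codes are prefix-free, so the entropy of $\Pi_i$ is at most $b_i$. Both $\vartheta$ and $Y^i$ are independent of $\Omega$. Hence conditioning on $\mathcal F_i$ lowers the differential entropy of each by at most $b_i$. Taking expectations in (21) and using Jensen's inequality gives
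$$\mathbb Ee_i^2\gtrsim\frac{\varsigma}{I_1}2^{-4b_i/n}.$$
Each bit is counted at two nodes, so $\sum_{i\in\mathcal I_1}b_i\le2Ib\le4I_1b$. A second use of Jensen's inequality gives
$$\mathcal E\gtrsim\varsigma\,2^{-16b/n}.$$

If $hb\le c_0/2$, use case (i) with $n=\lceil b\rceil$. This gives $\mathcal E\gtrsim b^{-2\rho}$. Otherwise use case (ii) with $W=\max\{1,\sqrt{hb}\}$. Then $b/n\le4N\sqrt{hb}$ and $h\gtrsim1/b$, which proves the claim.

*Part (b).* Now let $\Pi_i$ be the report of node $i$. The derivation of (21) is unchanged, and $\operatorname{Cov}(\vartheta\mid\mathcal F_i)=\mathbf I/3$. Given $\Omega$, the report reveals $m$ linear functions of $\nu^i$. It therefore lowers $\operatorname{Cov}Y^i$ by a matrix of rank at most $m$. Hence
$$\mathcal E\gtrsim\varsigma\,(n-m)/n .$$
If $2m\le c_0/h$, use case (i) with $n=2m$. Otherwise use case (ii) with $W=\max\{1,8Nhm\}$, for which $n\ge2m$ and $h\gtrsim1/m$. ∎

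*Proof of Corollary 9.* For the upper bounds, take $m=\lceil Km_\varepsilon\rceil$ with $K\ge2/\beta$. In both cases of (11), $\delta_m^2\le K^{-2\rho}\varepsilon$. Choose $K$ large and apply Theorems 6 and 7. Algorithm 1 is a linear decoupled scheme of size at most $Mm+N$.

For the lower bounds, Theorem 8(a) with $b=1$ shows that $b^\star\ge1$ if $\varepsilon_0$ is small. Let $\kappa>0$ be a small constant, and suppose that $b=\kappa b_\varepsilon\ge1$. The horizon condition of Theorem 8(a) then holds.

If $\varepsilon\ge h^{2\rho}$, the theorem gives $\mathcal E\gtrsim\kappa^{-2\rho}\varepsilon$. Otherwise put $\ell=hm_\varepsilon\geq1$, so that $\varepsilon=h^{2\rho}e^{1-\ell}$. The theorem then gives
$$\mathcal E\gtrsim\kappa^{-2\rho}h^{2\rho}\ell^{-4\rho}e^{-c\sqrt\kappa\,\ell}.$$
In both cases $\mathcal E>\varepsilon$ when $\kappa$ is small enough. The same computation with Theorem 8(b) excludes sizes $1\le m\le\kappa m_\varepsilon$. ∎

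*Proof of Proposition 10.* Agree on a reference as in Theorem 7. All nodes know the impulse responses $g$ for the $N$ coordinate directions. Node $i$ sends each $\langle g,\tilde\psi^i\rangle$ with step $\sqrt{\varepsilon/(NI)}$, and node 1 adds $\langle g,\Psi H\bar z\rangle$ to the sum. The error is at most $\varepsilon$, and (17) gives the stated cost.

For the converse, repeat the proof of Theorem 8(a) with the fixed total $\Psi^\circ$. The Gaussian variable $\langle g^\circ,\nu^i\rangle$ has variance $\gtrsim1/I_1$. The scalar entropy bound gives $\mathbb Ee_i^2\gtrsim2^{-2b_i}/I_1$, and so $\mathcal E\gtrsim2^{-8b}$. ∎

## 7 Examples

The mechanism is visible for the scalar random walk $dx_t=dw_t$ with $C=1$. At interior ages, (13) reads
$$\frac{g(s+h)-2g(s)+g(s-h)}{h^2}=\Psi(s)g(s).$$
Bounded structural data give $g$ a bounded second difference, so $m$ coefficients describe $g$ to accuracy $m^{-2}$. Conversely, one can add $m$ independent ripples of height about $m^{-2}$ to $g$ and read $\Psi$ off the equation. A node that does not know the ripples cannot tell which combination of its noise samples matters. This gives the error $m^{-4}$.

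The table shows the optimal filter order from Corollary 9(b) in the range $h^{2\rho}\le\varepsilon\le\varepsilon_0$. The same entries give the optimal number of bits per node, apart from the additive term $\log V_T$.

| Plant and sensors | $r$ | Arbitrary switching ($\sigma=0$) | Bounded rate of change ($\sigma=1$) |
|---|---|---|---|
| Random walk | 1 | $\varepsilon^{-1/4}$ | $\varepsilon^{-1/6}$ |
| White-noise acceleration, position sensors | 2 | $\varepsilon^{-1/8}$ | $\varepsilon^{-1/10}$ |
| White-noise jerk, position sensors | 3 | $\varepsilon^{-1/12}$ | $\varepsilon^{-1/14}$ |

None of these orders depends on the sampling rate or on the number of nodes. They are orders of growth, and we have not evaluated the constants.

## 8 Conclusion

For sampled controllable plants with bounded, uniformly observable sensors, local filters can be decoupled from the structural data of other nodes as well as from their signals. A fixed bank of exponential averages approaches the centralized Kalman estimate with the least possible order among linear decoupled schemes, up to a constant factor and for long enough records. For stable plants with direct links to the fusing node, one quantized message from each bank is also optimal among all point-to-point protocols, again up to a constant factor.

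The results concern one estimate and worst-case sensor models. We have not determined the dependence of the constants on the state dimension, the cost averaged over many closely spaced estimates, or the cost on a broadcast channel.

## Appendix A. Proofs

*Proof of Lemma 12.* Let $J^t$ be the part of $J_\Psi(q,q)$ contributed by $[0,t]$. On $[t-1,t]$, a trajectory differs from the free motion starting at $q_{t-1}$ by $O(\|u\|_{L^2(t-1,t)})$. So (4) and (5) give
$$\max_{[t-1,t]}\|q\|^2\lesssim J^t-J^{t-1}\qquad\text{for sample times }t\ge1. \tag{A.1}$$
For the representer, $J_\Psi(q,q)=a^\top q_\tau\lesssim\|a\|J_\Psi(q,q)^{1/2}$. Hence $J_\Psi(q,q)\lesssim\|a\|^2$.

The representer minimizes $\frac12J_\Psi(q,q)-a^\top q_\tau$. For $1\le t\le\tau$, it therefore minimizes $J^t$ among trajectories with the same value at $t$. Compare it with a trajectory that vanishes on $[0,t-1]$ and is then steered to $q_t$. Controllability and (A.1) give
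$$J^t\lesssim\|q_t\|^2\lesssim J^t-J^{t-1}.$$
Thus $J^{t-1}\le e^{-2\alpha}J^t$ for a constant $\alpha\in(0,1]$. Iterating and using (A.1) proves the claim for $t\le\tau$. The case $t>\tau$ follows from the symmetry of $J_\Psi$. ∎

*Proof of Lemma 13.* Let $q=q^L$ and $F=f-\Psi Cq$. Testing (13) on trajectories that start at zero shows that the input of $q$ is $u=B^\top p$, where
$$p_t=e^{A^\top(T-t)}a+h\sum_{t<\tau\le T}e^{A^\top(\tau-t)}C^\top F_\tau .$$
Put
$$X=\begin{bmatrix}q\\p\end{bmatrix},\quad \mathcal A=\begin{bmatrix}A&BB^\top\\0&-A^\top\end{bmatrix},\quad \mathcal B=\begin{bmatrix}0\\C^\top\end{bmatrix},\quad \mathcal C=\begin{bmatrix}C&0\end{bmatrix}.$$
At the sample times,
$$X_{t+h}=e^{\mathcal Ah}X_t-h\mathcal BF_{t+h}. \tag{A.2}$$

*Size of $X$.* By Lemma 12, $\|q_t\|\lesssim\mu_t$, where
$$\mu_t=e^{-\alpha t}\|a_0\|+e^{-\alpha(T-t)}\|a\|+h\sum_\tau e^{-\alpha|t-\tau|}\|f_\tau\| .$$
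On a window $[\tau,\tau+1]$, we have $p_t=e^{A^\top(\tau+1-t)}p_{\tau+1}+O(\mu_\tau)$. Consequently
$$q_{\tau+1}-e^Aq_\tau=\left(\int_0^1e^{As}BB^\top e^{A^\top s}ds\right)p_{\tau+1}+O(\mu_\tau).$$
The Gramian is invertible, so $\|X_t\|\lesssim\mu_t$ at all sample times. For $|\lambda|\le\alpha$, Young's convolution inequality gives
$$\|\mu\|_\lambda\lesssim e^{\lambda T/2}\|a_0\|+\|a\|+\|f\|_\lambda .$$

*Differences of $Cq$.* We have
$$\mathcal C\mathcal A^j\mathcal B=\sum_{k+l=j-1}(-1)^l(CA^kB)(CA^lB)^\top,$$
which vanishes for $j<2r-1$. Put $\mathcal A_h=(e^{\mathcal Ah}-\mathbf I)/h$. Expanding in powers of $h$ gives $\|\mathcal C\mathcal A_h^j\mathcal B\|\lesssim h^{(2r-1-j)_+}$. By (A.2),
$$\nabla^n(Cq)_t=\mathcal C\mathcal A_h^nX_t-\sum_{j=0}^{n-1}\mathcal C\mathcal A_h^j\mathcal B\,\nabla^{n-1-j}F_{t+h}.$$
The operator $h\nabla$ is bounded. So every term of the sum is controlled by differences of $F$ of order at most $n'=(n-2r)_+$. Since $n'\le\sigma$,
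$$\|Cq\|_{n,\lambda}\lesssim\|\mu\|_\lambda+\|f\|_{n',\lambda}+\|Cq\|_{n',\lambda}.$$
Induction on $n$, starting from $\|Cq\|_\lambda\lesssim\|\mu\|_\lambda$, completes the proof. ∎

*Proof of Lemma 14.* We may take $\phi$ scalar, $\|\phi\|_{n,3\omega/2}=1$ and $m\ge3$. Put $\upsilon=e^{-\beta s}$. The range of $\mathcal P_m$ consists of the records $e^{-(\omega+\beta)s/2}\pi(\upsilon)$, where $\pi$ is a polynomial of degree less than $m$. In Steps 1 and 2 we assume $n\ge1$.

*Step 1: extension.* We extend $\phi$ to $[0,\infty)$ so that
$$\sum_{j\le n}\int_0^\infty e^{3\omega s/2}|\partial_s^j\phi|^2ds\lesssim1. \tag{A.3}$$
Multiplying by $e^{3\omega s/4}$ reduces this to the unweighted case. If $\mathbb G$ has fewer than $2n$ points, then $h\gtrsim1$, and bumps of width $h$ suffice.

Otherwise let $\pi_s$ be the polynomial of degree less than $n$ that interpolates $\phi$ at $s,\dots,s+(n-1)h$. Near the end of the grid, use the last $n$ points. Newton's formula bounds the derivatives of $\pi_s$ near $s$ by the differences of $\phi$ on its stencil. It also shows that, when the stencils differ, the $j$th derivative of $\pi_{s+h}-\pi_s$ near $s$ is $O(h^{n-j}|\nabla^n\phi(s)|)$. Glue the $\pi_s$ with a smooth partition of unity subordinate to the intervals $(s-h,s+h)$. The result interpolates $\phi$ and is bounded in the Sobolev space $H^n(0,T-h)$. Since $T-h\ge1/2$, the usual Sobolev extension gives (A.3).

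*Step 2: polynomial approximation.* Define $\Phi$ by $\phi(s)=e^{-(\omega+\beta)s/2}\upsilon\,\Phi(\upsilon)$. Since $(2n+2)\beta\le\omega/2$, the chain rule and (A.3) give $\|\Phi\|_{H^n(0,1)}\lesssim1$.

We use the following standard estimate [19, Section 5.4]. For $n,k\ge1$ and $\Phi\in H^n(0,1)$, some polynomial $\pi$ of degree at most $k$ satisfies
$$\|\Phi-\pi\|_{L^2}+k^{-1}\|\Phi'-\pi'\|_{L^2}\le c_nk^{-n}\|\Phi\|_{H^n}.$$
Take $k=\min\{m-2,1/h\}$, and let $\varrho=\phi-e^{-(\omega+\beta)s/2}\upsilon\,\pi(\upsilon)$. Apply the sampling inequality $h\sum_s\chi(s)^2\le2\int\chi^2+2h^2\int\chi'^2$ to $\chi=e^{(\omega+2\beta)s/2}\varrho$. Since $hk\le1$, it gives
$$\|\varrho\|_{\omega+2\beta}\lesssim k^{-n}.$$
For $n=0$, this bound holds with $\varrho=\phi$.

Put $m'=\lfloor m/3\rfloor$. If $\beta hm'<6$, then $hm\lesssim1$ and $k\gtrsim m$, so the lemma is proved.

*Step 3: interpolation of the residual.* Suppose that $\beta hm'\ge6$, so that $k=1/h$. Rescale the residual so that $\|\varrho\|_{\omega+2\beta}=1$. Put $\upsilon_l=e^{-\beta hl}$ and $\varrho_l=e^{(\omega+\beta)hl/2}\varrho(hl)$, with $\varrho_l=0$ for $hl\ge T$. Then $h\sum_le^{\beta hl}\varrho_l^2=1$. The polynomial
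$$\pi(\upsilon)=\sum_{0\le j<m'}\varrho_j\left(\frac{\upsilon}{\upsilon_j}\right)^{m'}\prod_{\substack{0\le j'<2m'\\ j'\ne j}}\frac{\upsilon-\upsilon_{j'}}{\upsilon_j-\upsilon_{j'}}$$
has degree less than $m$. At $\upsilon_l$, it equals $\varrho_l$ for $l<m'$ and vanishes for $m'\le l<2m'$.

For $l\ge2m'$, each product is at most $\prod_{j\ge1}(1-e^{-\beta hj})^{-2}\le e^{4/(\beta h)}\le e^{m'}$ in modulus. Also $(\upsilon_l/\upsilon_j)^{m'}\le e^{-3l}$ and $\sum_{j<m'}|\varrho_j|\le\sqrt{m'/h}\le m'$. Hence $|\pi(\upsilon_l)|\le e^{-2l}$, and
$$\|\varrho-\mathcal P_m\varrho\|_\omega^2\le h\sum_{l\ge m'}e^{-\beta hl}\left(|\varrho_l|+e^{-2l}\right)^2\lesssim e^{-2\beta hm'}.$$
Undoing the scaling gives
$$\|\phi-\mathcal P_m\phi\|_\omega\lesssim h^ne^{-\beta hm/3}\lesssim m^{-n}e^{-\beta hm/4}.\qquad∎$$

*Proof of Lemma 15.* We have $\|e^{-A_+s}\|\lesssim(1+s)^{N-1}$. The difference $z_{T-s}-e^{-A_+s}z_T$ is a stochastic integral of this kernel over an interval of length $s$. Its root mean square is therefore $\lesssim(1+s)^N$. Taking $s=T$ gives the second bound in (17).

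The stable part $x^-_t$ has bounded variance. So $\tilde y(s)=Cx_{T-s}-H(s)\bar z$ also has root mean square $\lesssim(1+s)^N$. Now $\tilde\psi^i=\Psi^i\tilde y+\nu^i$. By Minkowski's inequality and (4),
$$\sum_i\left(\mathbb E\langle\phi,\Psi^i\tilde y\rangle^2\right)^{1/2}\lesssim h\sum_s(1+s)^N\|\phi(s)\|\lesssim\|\phi\|_\omega .$$
The variables $\langle\phi,\nu^i\rangle$ are independent, with total variance $\langle\phi,\Psi\phi\rangle\lesssim\|\phi\|^2_\omega$. This proves (17).

By (8),
$$\theta^i=h\sum_se^{-s}H(s)^\top\psi^i(s),\qquad \Theta^i=h\sum_se^{-s}H(s)^\top\Psi^i(s)H(s).$$
Thus (18) is (17) with $\bar z=z_T$, applied to the columns of $e^{-s}H(s)$. The upper bound on $\sum_i\|\Theta^i\|$ follows from (4). Since $H(s)=Ce^{-As}U$, the lower bound on $\Theta$ follows from (5) on the last window. ∎

*Proof of Lemma 17.* Choose a unit vector $\mathbf e$ and a vector $\mathbf v$ with $\mathbf e^\top CA^{r-1}B\mathbf v=1$. Put $a=C^\top\mathbf e$ and $J=J_{\Psi^\circ}$. Let $q^\circ$ represent $a^\top q_T$, so that $g^\circ=Cq^\circ$. Let $q^f$ represent $\langle f,Cq\rangle$, and put $\mathcal Kf=Cq^f$.

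*Step 1: ages at which $\gamma=\mathbf e^\top g^\circ$ is not small.* By controllability,
$$\gamma(0)=J(q^\circ,q^\circ)=\sup_q\frac{(a^\top q_T)^2}{J(q,q)}\gtrsim1 .$$
By Lemma 13 and (12), $|\nabla\gamma|\lesssim1$. So there is a constant $c_1\in(0,1]$ with $\gamma(s)\ge c_1$ for all ages $s<c_1$. In particular, $\|g^\circ\|_0\gtrsim1$.

For $q^\circ$, equation (A.2) reads $X(s+h)=\mathcal MX(s)$, where
$$\mathcal M=e^{-\mathcal Ah}(\mathbf I-h\mathcal B\Psi^\circ\mathcal C),\qquad \|\mathcal M\|\le1+ch,\qquad \det\mathcal M=1 .$$
Use this recursion to extend $\gamma$ to all ages. Put $\tau=h\lceil c_1/h\rceil\in[c_1,1]$. The Cayley–Hamilton theorem for $\mathcal M^{\tau/h}$ expresses $\gamma(s)$ as a combination of $\gamma(s+\tau),\dots,\gamma(s+2N\tau)$ with bounded coefficients. One of these values is therefore $\gtrsim|\gamma(s)|$ in modulus.

Start from each of the $\tau/h$ ages below $\tau$ and iterate. The resulting chains are disjoint, and each has at least $W/(4N\tau)$ points below $W$. Hence at least $W/(4Nh)$ ages $s<W$ satisfy $|\gamma(s)|\ge e^{-cW}$.

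*Step 2: bumps.* Put $c_0=c_1/(4\sigma+4)$. We choose $n$ centres, a width $\ell$ and a level $\gamma_*$.

- In case (i), take $\ell=h\lfloor c_1/(4nh)\rfloor\asymp1/n$, centres at ages $\ell,2\ell,\dots,n\ell$, and $\gamma_*=c_1$.
- In case (ii), take $\ell=h$, centres at the ages found in Step 1, and $\gamma_*=e^{-cW}$.

In both cases $n\ell\gtrsim1$. Let $t_1,\dots,t_n$ be the times of the centres.

Fix a smooth function $\chi$, supported in $(-\frac12,\frac12)$ and equal to $t^{N-r}/(N-r)!$ near zero. Put $\chi_k(t)=\ell^{N-r}\chi((t-t_k)/\ell)$. With $\partial=d/dt$, define
$$q^k=\operatorname{adj}(\partial\mathbf I-A)B\mathbf v\,\chi_k,\qquad u^k=\det(\partial\mathbf I-A)\,\mathbf v\,\chi_k .$$
These are trajectories that start at zero and have disjoint supports. The polynomial $C\operatorname{adj}(\partial\mathbf I-A)B$ has degree $N-r$ and leading coefficient $CA^{r-1}B$. Therefore $f_k=\mathbf e^\top Cq^k$ equals 1 at $t_k$, and
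$$\|\partial^jCq^k\|\lesssim\ell^{-j}\quad(j\le\rho),\qquad \|u^k\|\lesssim\ell^{-r}.$$
It follows that $\|f_k\|_0^2\asymp\ell$ and $J(q^k,q^k)\lesssim\ell^{1-2r}$.

Let $f=\sum_k\vartheta_kf_k\mathbf e$ and $q=\sum_k\vartheta_kq^k$. Then $J(q^f,q)=\langle f,Cq\rangle=\|f\|_0^2$. Cauchy–Schwarz gives
$$\|f\|_0^4\le\langle f,\mathcal Kf\rangle J(q,q)\lesssim\|f\|_0\|\mathcal Kf\|_0\,\ell^{-2r}\|f\|_0^2,$$
and so
$$\|\mathcal Kf\|_0^2\gtrsim\ell^{4r+1}\|\vartheta\|^2 . \tag{A.4}$$

*Step 3: solving for the structural data.* For a small constant $\kappa>0$, put
$$f_\vartheta=\kappa\gamma_*\ell^\sigma\sum_k\vartheta_kf_k\mathbf e,\qquad G\vartheta=\mathcal Kf_\vartheta,\qquad g_\vartheta=g^\circ-G\vartheta .$$
By (A.4), we may take $\varsigma\gtrsim\gamma_*^2\ell^{2\rho}$. This is the claimed value in both cases.

By Lemma 12, $\max_s\|\mathcal Kf_\vartheta(s)\|\lesssim\kappa\gamma_*$. For small $\kappa$, we therefore have $|\mathbf e^\top g_\vartheta|\ge\gamma_*/2$ wherever $|\gamma|\ge\gamma_*$. This includes the support of $f_\vartheta$. Define
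$$\Delta_\vartheta=\frac{\mathbf e^\top f_\vartheta}{\mathbf e^\top g_\vartheta}\,\mathbf e\mathbf e^\top$$
on that support, and $\Delta_\vartheta=0$ elsewhere. Then $\Delta_\vartheta g_\vartheta=f_\vartheta$.

In case (ii), $\|\Delta_\vartheta\|\lesssim\kappa h^\sigma$, so $\|\nabla^j\Delta_\vartheta\|\lesssim\kappa$ for $j\le\sigma$. In case (i), every nonzero difference of order $j\le\sigma$ involves only ages below $c_1$. There the denominator is at least $c_1/2$, and its differences up to order $\sigma$ are bounded by Lemma 13 and (12). The differences of the numerator are $\lesssim\kappa$. The product and quotient rules again give $\|\nabla^j\Delta_\vartheta\|\lesssim\kappa$. Choose $\kappa$ so that these bounds are at most $\bar\psi/8$.

Finally, for every trajectory $q'$,
$$J_{\Psi^\circ+\Delta_\vartheta}(q^\circ-q^{f_\vartheta},q')=a^\top q'_T-\langle f_\vartheta,Cq'\rangle+\langle\Delta_\vartheta g_\vartheta,Cq'\rangle=a^\top q'_T .$$
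By uniqueness of the representer, $g_\vartheta$ is the impulse response of $\Psi^\circ+\Delta_\vartheta$. ∎

## References

[1] D. Marelli, T. Sui and M. Fu. Distributed Kalman estimation with decoupled local filters. arXiv preprint, September 2020; *Automatica*, 130, 2021.

[2] R. Olfati-Saber. Distributed Kalman filtering for sensor networks. *IEEE Conf. Decision and Control*, 2007.

[3] G. Battistelli, L. Chisci, G. Mugnai, A. Farina and A. Graziano. Consensus-based linear and nonlinear filtering. *IEEE Trans. Automat. Control*, 60, 2015.

[4] J. Yan, X. Yang, Y. Mo and K. You. A distributed implementation of steady-state Kalman filter. arXiv:2101.10689.

[5] J. L. Speyer. Computation and transmission requirements for a decentralized linear-quadratic-Gaussian control problem. *IEEE Trans. Automat. Control*, 24, 1979.

[6] A. S. Willsky, M. G. Bello, D. A. Castañon, B. C. Levy and G. C. Verghese. Combining and updating of local estimates and regional maps along sets of one-dimensional tracks. *IEEE Trans. Automat. Control*, 27, 1982.

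[7] F. Govaers and W. Koch. An exact solution to track-to-track-fusion at arbitrary communication rates. *IEEE Trans. Aerosp. Electron. Syst.*, 48, 2012.

[8] M. Reinhardt, B. Noack and U. D. Hanebeck. On optimal distributed Kalman filtering in non-ideal situations. *Int. Conf. Information Fusion*, 2012.

[9] F. Govaers, C.-Y. Chong, S. Mori and W. Koch. Comparison of augmented state track fusion methods for non-full-rate communication. *Int. Conf. Information Fusion*, 2015.

[10] Z.-Q. Luo and J. N. Tsitsiklis. Data fusion with minimal communication. *IEEE Trans. Inform. Theory*, 40, 1994.

[11] V. Kostina and B. Hassibi. The CEO problem with inter-block memory. arXiv:1910.02534.

[12] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 41, 2012.

[13] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. arXiv:1901.09100.

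[14] D. P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. *ACM Symp. Theory of Computing*, 2012.

[15] W. H. Kautz. Transient synthesis in the time domain. *IRE Trans. Circuit Theory*, 1, 1954.

[16] A. Gu, I. Johnson, A. Timalsina, A. Rudra and C. Ré. How to train your HiPPO: state space models with generalized orthogonal basis projections. *Int. Conf. Learning Representations*, 2023.

[17] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

[18] T. Kailath, A. H. Sayed and B. Hassibi. *Linear Estimation*. Prentice Hall, 2000.

[19] C. Canuto, M. Y. Hussaini, A. Quarteroni and T. A. Zang. *Spectral Methods: Fundamentals in Single Domains*. Springer, 2006.

[20] P. Elias. Universal codeword sets and representations of the integers. *IEEE Trans. Inform. Theory*, 21, 1975.

[21] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
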